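# The Slice Complexity of Confidence Bands for Multiparameter Persistence Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiparameter persistence landscapes are usually evaluated by restricting a filtration to lines and computing one barcode, or *slice*, per line. We determine how many slices a confidence band for the mean landscape needs in the worst case. We consider $n$ independent $d$-parameter filtrations with at most $m$ simplices each, and homology of fixed positive degree over $\mathbb F_2$. A procedure knows the filtration values but otherwise sees the data only through slices, which it may choose adaptively. When $n$ exceeds a fixed power of $m$, the number of slices per filtration that is necessary and sufficient for a band of width $O(n^{-1/2})$ has order $1$ for $d=2$, order $\log^2m$ for $d=3$, and order $(m\log m)^{(d-3)/(d-1)}\log m$ for $d\ge4$. This is sublinear in $m$ for every $d$, although for $d\geq4$ a single exact landscape can require $m^{d-1-o(1)}$ slices. The bounds count slices and not running time.

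## 1 Introduction

*Persistent homology* records how the topology of a nested family of spaces changes with a parameter. With one parameter, the record is a barcode. The *persistence landscape* [Bub15] turns a barcode into a Lipschitz function, so that samples can be averaged and the mean enclosed in a bootstrap confidence band [CFL+14].

Vipond [Vip20] defined landscapes for several parameters. García-Redondo, Monod and Wang [GMW25] proved a functional central limit theorem (CLT) for them and obtained bands of width $O(n^{-1/2})$. They identify the cost of computing landscapes as the chief obstacle to using these bands. A natural unit of cost is one barcode along one line, as in the fibered barcode of [LW15] and the grids of diagonal lines of [LCB22]. A grid fine enough to guarantee error $n^{-1/2}$ has about $n^{(d-1)/2}$ lines per filtration.

This paper determines how far that number can be reduced. Our contributions are: (i) *lower bounds* for all adaptive procedures, which may use lines of any nonnegative direction and know all filtration values; (ii) *matching bands*, for every budget when $d\le3$ and for budgets above a fixed power of $m$ when $d\ge4$; and (iii) an *algebraic example* showing that, for $d\ge4$ and $n\le m^2/\log^Cm$, a band of width $O(n^{-1/2})$ needs order $n^{(d-3)/2}$ slices per filtration, which is sharp up to a factor $\log n$.

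The closest earlier work is that of Heinrich and Sindambiwe [HS99], continued in [Hei24], on approximating parameter-dependent integrals from point values. Their multilevel method directly gives our upper bound for $d=2$ and the one in (iii). Lower bounds for point values do not transfer, since a slice returns a whole barcode, and that theory has no counterpart of the size $m$. We know of no earlier lower bound on the number of slices needed for a band.

## 2 Background

We first fix notation and the cost model.

### 2.1 Filtrations, Slices and Landscapes

**Filtrations.** Fix $d\ge2$, a homological degree $p\ge1$ and a level $k\ge1$, and write $D=d-1$. A *filtration* is a finite simplicial complex in which each simplex has a grade in $[0,1]^d$ no smaller than the grades of its faces. Its *grade list* is the multiset of pairs (dimension, grade) of its simplices.

For $x\in[0,1]^d$, let $M_x$ be the $p$th homology over $\mathbb F_2$ of the subcomplex with grades $\le x$. Outside the box put $M_x=0$. We write $\mathrm{rk}(x,y)$ for the rank of $M_x\to M_y$. A *slice* is the barcode of $M$ along a line with nonnegative direction. It carries the same information as the ranks between points of that line.

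**Landscapes.** With $\mathbf 1=(1,\dots,1)$ and $\sup\emptyset=0$, the $k$th landscape is
$$\lambda(x)=\sup\{\epsilon>0:\mathrm{rk}(x-\epsilon\mathbf 1,x+\epsilon\mathbf 1)\ge k\}.$$
It is 1-Lipschitz for $\|\cdot\|_\infty$ [Vip20, Lemma 20] and vanishes outside the open box. One slice gives $\lambda$ on a whole diagonal line.

The coordinates of the grades cut the box into at most $(m+1)^d$ cells, and for $x\le y$ the rank depends only on the cells of $x$ and $y$. Hence $G=(m+1)^{2d}$ diagonal slices, chosen from the grade list, determine $\lambda$ exactly.

### 2.2 Confidence Bands under a Budget

**Procedures.** Let $F_1,\dots,F_n$ be i.i.d. from a law $P$ on filtrations with at most $m$ simplices. Write $\lambda_i$ for their landscapes, $\bar\lambda_n$ for the average and $\mu=\mathbb E\lambda_1$. A *procedure* receives the grade lists and requests at most $q$ slices in total. It may choose each filtration and line adaptively and at random. All other computation is free.

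Fix $\alpha\in(0,1/4]$. The procedure outputs functions $\mu^-\le\mu^+$ that must satisfy $\mathbb P(\mu^-\le\mu\le\mu^+\text{ everywhere})\ge1-\alpha$ for every $P$. The *minimax width* is
$$W=\inf_{\text{procedures}}\ \sup_P\ \mathbb E\|\mu^+-\mu^-\|_\infty .$$
Throughout, $c$ and $C$ denote positive constants depending only on $d,p,k,\alpha$.

**A Maximal Inequality.** Let $\bar X$ be the average of $N$ i.i.d. vectors in $[-B,B]^R$ whose coordinates have second moments at most $\sigma^2$. Bernstein's inequality and [vdVW96, Lemma 2.2.10] give
$$\mathbb E\|\bar X-\mathbb E\bar X\|_\infty\le C\Big(\sigma\sqrt{\tfrac{\log 2R}{N}}+B\,\tfrac{\log 2R}{N}\Big).\tag{1}$$
The left side is at most $2B$, so it is also at most $CB\sqrt{\log(2R)/N}$.

## 3 Lower Bounds on the Number of Slices

Put $Z=\min\{m\log m,\ q/\log q\}$ and
$$\rho=\frac1{\sqrt q}\times\begin{cases}1&d=2,\\ \log\min\{m,q\}&d=3,\\ Z^{1/2-1/D}\sqrt{\log Z}&d\ge4.\end{cases}$$

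**Theorem 3.1 (Minimax Width).** *There is a constant $C_0$ such that the following hold for all $n\ge1$, $m\ge C_0$ and $q\ge3$.*

*(a) $W\ge c\,(n^{-1/2}+\rho)$.*

*(b) $W\le C\,(n^{-1/2}+\rho)$ if $d\le3$, and also if $d\ge4$ and $q\ge m^{C_0}$.*

*(c) If $d\ge4$ and $q\le m^D/\log^{C_0}m$, then*
$$c\big(n^{-1/2}+q^{-1/D}\big)\le W\le C\big(n^{-1/2}+(\log q/q)^{1/D}\big).$$

In particular, with $s\ge1$ slices per filtration and $n\ge m^{C_0}$,
$$\sqrt n\,W\asymp1+\sqrt{s_d(m)/s},$$
where $s_2(m)=1$, $s_3(m)=\log^2m$ and $s_d(m)=(m\log m)^{(d-3)/(d-1)}\log m$ for $d\ge4$.

We prove the lower bounds here and the upper bounds in Section 4. Two lemmas are needed. The first is a quantitative form of the realization argument of Carlsson and Zomorodian [CZ09]. A *sparse presentation* consists of graded generators and graded relations $a=a'+a''$, where each term is $0$ or a generator whose grade is at most that of the relation.

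**Lemma 3.2.** *A sparse presentation with $N$ generators and relations, graded in the box, is realized on the box as $H_1$ of a filtration with $O(N)$ simplices. The grade list depends only on the grades of the generators and of the relations.*

*Proof.* At grade $0$ take a base vertex and a filled triangle containing it, whose boundary represents $0$. For each generator add a three-edge loop at the base vertex.

For each relation attach a disc along the concatenation of its three loops, a closed path $v_0,\dots,v_8$. Triangulate the disc with new vertices $w_0,\dots,w_8,o$ and triangles $v_iv_{i+1}w_i$, $w_{i-1}w_iv_i$ and $w_iw_{i+1}o$, with indices mod 9. Since $v_i\ne v_{i+1}$, the new simplices are distinct and their number is fixed. Cellular homology gives the claim. ∎

Suspending $p-1$ times and taking $k$ disjoint copies multiplies the size by a constant. We may therefore take $p=k=1$ in this section.

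The second lemma is a change-of-measure argument of the kind used for noisy decision trees [FRPU94].

**Lemma 3.3.** *Let $\omega$ be uniform on $\{\pm1\}^J$. Given $\omega$, consider finitely many independent random signs divided into $J$ groups. A sign in group $j$ has mean $\omega_j\theta$, where its bias $\theta\in[0,1/2]$ is known and may vary from sign to sign. A randomized algorithm reads signs adaptively and outputs $\hat\omega$. Let $I$ be the expected sum of $\theta^2$ over the distinct signs read. If $J$ is large and $I\le\frac1{24}J\log J$, then $\mathbb P(\hat\omega=\omega)\le1/2$.*

*Proof.* Let $\omega^j$ be $\omega$ with coordinate $j$ reversed. The log-likelihood ratio of the transcript for $\omega$ against $\omega^j$ is
$$R_j=\sum\omega_j\,\xi\log\frac{1+\theta}{1-\theta},$$
summed over the signs $\xi$ read in group $j$. Given $\omega$ and the past, an unread sign has its original mean. Since $\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2$, we get $\sum_j\mathbb ER_j\le3I$. Also $\mathbb ER_j^-\le\mathbb Ee^{-R_j}=1$. Hence $\sum_j\mathbb P(R_j>a)\le(3I+J)/a$ for $a>0$.

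A change of measure gives
$$\sum_j\mathbb P(\hat\omega=\omega,\ R_j\le a)\le e^a\sum_j\mathbb P(\hat\omega=\omega^j)\le e^a.$$
Taking $a=\frac12\log J$ yields $\mathbb P(\hat\omega=\omega)\le J^{-1/2}+2/\log J+1/4$. ∎

Suppose that under some $P$ the midpoint of the band has sup-norm error at least $\Delta$ with probability at least $1/3$. The band then has width at least $2\Delta$ with probability at least $1/12$. It therefore suffices to bound estimation error from below.

When applying Lemma 3.3 we arrange that $\mu(x_j)=a_j+\omega_j\Delta$ for known $x_j$ and $a_j$, so that an error below $\Delta$ recovers $\omega$. In each construction the filtrations share one grade list. Relabelling them in order of first use, we may assume that only the first $\min\{n,q\}$ are sliced.

### 3.1 The Sampling Bound

*Proof of (a) for $d=2$.* Take one generator $a$ and one relation, both at grade $0$. The relation is $0=0$ with probability $(1\pm\theta)/2$, and $a=0$ otherwise. At the centre of the box, $\mu=(1\pm\theta)/4$.

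For $\theta=\frac14\min\{n,q\}^{-1/2}$, Pinsker's inequality bounds the total variation distance between the two experiments by $\sqrt{3/32}<1/3$. One of them therefore forces error $\theta/4$ with probability at least $1/3$. Thus $W\ge c(n^{-1/2}+q^{-1/2})$. ∎

This argument works for every $d$. It remains to prove $W\ge c\rho$ when $m$ and $q$ are both large.

### 3.2 Three Parameters

We build features whose lifetime is a sum of contributions from many scales. We then place them so that no line sees the fine scales of more than a small fraction of them.

*Proof of (a) for $d=3$.*

**One feature.** For $\xi\in\{\pm1\}^L$ define the $\frac13$-Lipschitz function
$$g_\xi(r)=\tfrac13\sum_{\ell=1}^L\xi_\ell\,\mathrm{length}\big([r,\infty)\cap[2^{-\ell},2^{1-\ell}]\big).$$
Let $t(x)=(x_1+x_2+x_3)/3$ and $r(x)=\max_ax_a-\min_ax_a$. For $x\le y$ we have $|r(y)-r(x)|\le3(t(y)-t(x))$, so $t-g_\xi\circ r$ is nondecreasing. Let $[x]$ be $x$ rounded down to the lattice $\Gamma=\frac132^{-L}\mathbb Z^3$. Then
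$$S(\xi)=\{x\in[-2,2)^3:\ t([x])<g_\xi(r([x]))\}$$
is a down-set of the cube.

Take a generator $a$ at $-2\cdot\mathbf 1$. At each point of $\Gamma\cap[-2,2]^3$ impose $0=0$ if the point lies in $S(\xi)$, and $a=0$ otherwise. This presents the interval module on $S(\xi)$, with size $O(8^L)$ and grades independent of $\xi$. Its bar on the main diagonal is $[-2,g_\xi(0))$, so its landscape at $-\frac12\mathbf 1$ equals
$$\tfrac12+\tfrac13\sum_\ell\xi_\ell2^{-\ell}.\tag{2}$$

Put $y_\ell(\xi)=\frac13\sum_{\ell'<\ell}\xi_{\ell'}2^{-\ell'}$. Suppose $\xi$ and $\xi'$ agree before position $\ell$. Then $g_\xi=g_{\xi'}$ on $[2^{1-\ell},\infty)$, and on $[0,2^{1-\ell}]$ both are within $2^{1-\ell}/3$ of $y_\ell(\xi)$. Since $\|x-t(x)\mathbf 1\|_\infty\le r(x)$,
$$S(\xi)\,\triangle\,S(\xi')\subset\{x:\|x-y_\ell(\xi)\mathbf 1\|_\infty\le3\cdot2^{-\ell}\}.\tag{3}$$

**The law.** For a small constant $\kappa>0$, set
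$$N=\lfloor\min\{m,q\}^{1/4}\rfloor,\qquad L=\lfloor\tfrac14\log_2N\rfloor,\qquad h=\frac1{8N},\qquad\eta=\frac{\kappa N}{\sqrt q}.$$
Divide the box into $J=N^3$ equal cubes. Let $z_j$ be the centre of cube $j$ plus an independent uniform vector in $[-h,h]^3$. These points are drawn once and revealed to the procedure.

Let $F_i$ realize the direct sum of the interval modules on the disjoint sets $z_j+hS(\xi_{ij})$. Given $\omega$, the signs are independent of each other and of the $z_j$, with $\mathbb E\xi_{ij\ell}=\omega_j\eta2^\ell$. The biases are at most $\kappa$, and the size is $O(N^38^L)=O(m^{15/16})$, which is at most $m$. By (2),
$$\mu\big(z_j-\tfrac h2\mathbf 1\big)=\tfrac h2+\omega_j\Delta,\qquad\Delta=\frac{h\eta L}3=\frac{\kappa L}{24\sqrt q}.$$

**Answering a request.** Write $a_{ij\ell}=z_j+hy_\ell(\xi_{ij})\mathbf 1$. This point depends only on signs before position $\ell$. To slice $F_i$ along a line, go through $\ell=1,\dots,L$ for each $j$. Read $\xi_{ij\ell}$ if the line passes within $3h2^{-\ell}$ of $a_{ij\ell}$, and otherwise move on to the next $j$. By (3), the signs read determine the intersection of the line with every support, and hence the slice.

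**Counting the signs read.** Let $T_{i\ell}$ be the largest number of points $a_{ij\ell}$, $j\le J$, within $3h2^{-\ell}$ of one line. Given all signs, these points are independent, and each is uniform on a cube of side $2h$ inside its own cube of the partition. The number $X$ of them within $4h2^{-\ell}$ of a fixed line is therefore a sum of independent Bernoulli variables. Comparing volumes gives $\mathbb EX\le\nu_\ell:=CN4^{-\ell}$, so $\mathbb Ee^X\le e^{2\nu_\ell}$. We may assume $\nu_\ell\ge\sqrt N$.

Lines through pairs of points of a fine grid form a family of at most $N^C$ lines that approximates every segment in $[-1,2]^3$ to within $h2^{-L}$. Hence
$$\mathbb P(T_{i\ell}>3\nu_\ell)\le N^Ce^{-\sqrt N}\le1/J.$$
A filtration has only $J$ signs at position $\ell$, and at most $q$ filtrations are available. The expected number of such signs read is thus at most $3q\nu_\ell+q$. Therefore
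$$I\le\sum_{\ell=1}^L\eta^24^\ell\cdot4q\nu_\ell\le C\kappa^2N^3L\le\tfrac1{24}J\log J$$
for small $\kappa$. Lemma 3.3 gives $W\ge c\Delta\ge c\rho$. ∎

### 3.3 Four or More Parameters

We store order $m\log m$ independent bits in $m$ simplices. Each bit moves the landscape, and no slice reveals more than one bit. The bits form a matrix from births to deaths, as in Miller's flange presentations [Mil20]. The factor $\log m$ comes from Lupanov's device of tabulating all sums over short blocks [Lup56].

**Lemma 3.4.** *Let $d\ge4$ and let $K$ be large. There are $J\asymp K^D$ points $x_j$ and filtrations $F_A$, $A\in\{0,1\}^J$, with a common grade list and $O(K^D/\log K)$ simplices, such that:*

1. *the landscape of $F_A$ at $x_j$ is $a_j+A_j/(7K)$, with $a_j$ independent of $A$;*
2. *for each line, the slice of $F_A$ depends on at most one coordinate of $A$.*

*Proof.* We work in $[0,7K]^d$ and rescale at the end. The *rows* are the vectors $r\in\mathbb Z_{\ge0}^{d-1}$ with coordinate sum $|r|=K$. The *columns* are $v\in\{0,\dots,K-1\}$. They are split into consecutive blocks of length $b=\lfloor\log_2K\rfloor$, the last possibly shorter. Put $A_{rv}=1$ for odd $v$. The entries with $v$ even are the $J$ free bits.

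**The presentation.** It has three stages.

- *Births.* Each row has a generator $g_r$ at grade $(r,0)$. Each $r'\in\mathbb Z^{d-1}_{\ge0}$ with $|r'|=K+1$ has generators $f_{r',\chi}$ at grade $(r',0)$, one for each residue $\chi$ mod $b$.
- *Identifications.* At grade $2K\mathbf 1$ add generators $w_v$ and $z_r$, and impose
$$g_r=z_r+\sum_vA_{rv}w_v,\qquad f_{r',\chi}=\sum_{v\equiv\chi}w_v.\tag{4}$$
- *Deaths.* Impose $w_v=0$ at each of the grades $2K\mathbf 1+(2K+v+1)e_{d-1}$ and $2K\mathbf 1+(4K-v+1)e_d$. For each block $[v_0,v_1]$ and each row, impose $z_r=0$ at $2K\mathbf 1+(2K+v_0)e_{d-1}+(4K-v_1)e_d$.

To make (4) sparse, use auxiliary generators at grade $2K\mathbf 1$, each defined by one relation. First form the sums of the $w_v$ over every subset of every block, and over every residue class. This takes $O(2^bK/b)$ additions. Each $g_r$ then needs one addition per block, and each $f_{r',\chi}$ needs one relation. There are $O(K^{D-1})$ vectors $r$ and $r'$, so the total size is
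$$O\big(K^2/b+K^D/b+K^{D-1}b\big)=O(K^D/\log K).$$
The grades do not depend on $A$, and Lemma 3.2 applies.

**The ranks.** For $y\ge2K\mathbf 1$ in the box, $M_y$ has a basis consisting of all or none of the $z_r$, together with the $w_v$ whose column lies in
$$V(y)=\{v:\lfloor y_{d-1}\rfloor-4K\le v\le6K-\lfloor y_d\rfloor\}.$$
Let $x\le y$. If $y\not\ge2K\mathbf 1$, no relation is present. If $x\ge2K\mathbf 1$, the map is onto. In both cases $\mathrm{rk}(x,y)$ is independent of $A$.

Otherwise the rank is that of the images (4) of the generators present at $x$. If the $z_r$ survive at $y$, it is the number of $g_r$ present plus the rank of the images of the $f_{r',\chi}$ present. This is again independent of $A$.

If the $z_r$ have died, then $V(y)$ lies in one block, so its columns have distinct residues. Put $r=(\lfloor x_1\rfloor,\dots,\lfloor x_{d-1}\rfloor)$.

- If $|r|<K$, the rank is $0$.
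- If $|r|>K$, generators $f_{r',\chi}$ of every residue are present, and the map is onto.
- If $|r|=K$, only $g_r$ is present. The rank is $1$ exactly when $A_{rv}=1$ for some $v\in V(y)$.

Since $V(y)$ is an interval and odd columns contain only ones, the rank depends on $A$ only if $|r|=K$ and $V(y)$ is a single even column. Along a line, $r$ increases and $V(y)$ decreases. At most one such row and one such column occur, which proves property 2.

**The landscape.** For a row $r$ and an even column $v$, put
$$x=(r,\ 2K-2v+r_{d-1}),\qquad\tau=4K+v-r_{d-1},\qquad y=x+\tau\mathbf 1.$$
Then $x\ge0$, $3K\mathbf 1\le y\le6K\mathbf 1$, $y_{d-1}=4K+v$ and $y_d=6K-v$. Thus $V(y)=\{v\}$ and the $z_r$ have died at $y$.

Let $x^*=x+\frac{\tau+1}2\mathbf 1$. The rank from $x^*-\epsilon\mathbf 1$ to $x^*+\epsilon\mathbf 1$ is $1$ for $\epsilon=\frac{\tau-1}2$, equals $A_{rv}$ for $\frac{\tau-1}2<\epsilon<\frac{\tau+1}2$, and is $0$ for $\epsilon>\frac{\tau+1}2$. Hence $\lambda(x^*)=\frac{\tau-1}2+A_{rv}$. Rescaling proves property 1. ∎

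*Proof of (a) for $d\ge4$.* Since $Z/\log Z\le m$, we can choose $K\asymp Z^{1/D}$ so that $F_A$ has at most $m$ simplices. Let the signs $2A_j-1$ be independent with means $\omega_j\theta$, where $\theta=\kappa\sqrt{J\log J/q}$. As $Z\log Z\le q$, a small constant $\kappa$ ensures both $\theta\le1/2$ and $I\le q\theta^2\le\frac1{24}J\log J$. Lemma 3.3 with $\Delta=\theta/(14K)$ gives $W\ge c\rho$. ∎

### 3.4 A Hidden Algebraic Coincidence

For smaller budgets there is a further obstruction: a single rank can change in any one of about $m^D$ cells without affecting the grade list. We use polynomials with one missing coefficient, a device familiar from lower bounds for degeneracy testing [Eri99].

*Proof of the lower bound in (c).* Choose $K\ge3$ with $K\asymp q^{1/D}$ so that $\mathcal A=\{j\in\mathbb Z_{\ge0}^d:|j|=K\}$ has at least $3q$ elements. Let $\mathbb F$ be a finite field of characteristic two. Let $\mathcal V$ be the $\mathbb F$-span of $1,X,\dots,X^{K-2},X^K$. Take distinct $z_{a,i}\in\mathbb F$ for $a\le d$ and $i\le K$.

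Fast multipoint evaluation computes all values $f(z_{a,i})$ of $f\in\mathcal V$ in $K\log^{O(1)}K$ field operations [vzGG13, Section 10.1]. Once the points are fixed, the operations on $f$ are additions and multiplications by constants. For $|\mathbb F|\le K^C$ this gives a circuit of $K\log^{O(1)}K$ XOR gates on the bits of $f$. Pad it to a size independent of the points.

Work in $[0,K+1]^d$. At grade $0$ take one generator per wire and one relation per gate. This presents the $\mathbb F_2$-dual of $\mathcal V$. At grade $ie_a$, set the output wires for $f(z_{a,i})$ to zero. By Lemma 3.2 the grade list is independent of the points, and the size is at most $m$ if $C_0$ is large.

For $x$ in the box put $j_a=\min\{\lfloor x_a\rfloor,K\}$. Then $M_x$ is dual to the space of $f\in\mathcal V$ that vanish at all $z_{a,i}$ with $i\le j_a$. The $\mathbb F$-dimension of this space is $K-|j|$ if $|j|<K$, by interpolation, and $0$ if $|j|>K$. If $|j|=K$, the only candidates are the multiples of $\prod(X-z_{a,i})$. The dimension is then $1$ when
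$$\Sigma_j:=\sum_a\sum_{i\le j_a}z_{a,i}=0,$$
and $0$ otherwise. All maps within the box are onto, so these dimensions determine every slice.

The linear forms $\Sigma_j$ and $z_{a,i}+z_{a',i'}$, for $(a,i)\ne(a',i')$, are nonzero and pairwise nonproportional. Take $|\mathbb F|$ to be the least power of two exceeding their number. A union bound gives a choice of points at which none vanishes. Applied on the hyperplane $\Sigma_j=0$, it gives a choice at which only $\Sigma_j$ vanishes. Call the resulting filtrations $F^0$ and $F^j$.

Their landscapes differ by at least $1/2$ at $j+\frac12\mathbf 1$. Their slices agree unless the line meets cell $j$, and a line meets at most one cell of the antichain $\mathcal A$.

Run the procedure with all data equal to $F^0$. Some cell $j$ is met with probability at most $1/3$. The transcripts under the point masses at $F^0$ and $F^j$ then have total variation distance at most $1/3$. After rescaling, one of these laws forces error $1/(4K+4)$ with probability at least $1/3$. Together with Section 3.1, this proves the bound. ∎

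In particular, determining one landscape exactly can take $m^D/\log^Cm$ slices.

## 4 Confidence Bands from Few Slices: Method and Analysis

Write $x=(u,0)+t\mathbf 1$ with $(u,t)\in[-1,1]^D\times[0,1]$, so that one slice gives $\lambda(u,\cdot)$. Let $\lambda^{(\ell)}(u,t)$ be the value of $\lambda$ at $(u,t)$ rounded down to $2^{-\ell}\mathbb Z^d$. Then $\lambda^{(0)}=0$ and
$$\lambda=\sum_{\ell\ge1}\delta_\ell,\qquad\delta_\ell=\lambda^{(\ell)}-\lambda^{(\ell-1)},\qquad|\delta_\ell|\le d\,2^{-\ell}.$$
Each $\delta_\ell$ is determined by $O(2^{d\ell})$ values. Summing (1) over levels gives $\mathbb E\|\bar\lambda_n-\mu\|_\infty\le Cn^{-1/2}$.

From now on we condition on the data. A *draw* is an independent uniform choice among $F_1,\dots,F_n$, so its mean landscape is $\bar\lambda_n$.

> **Algorithm 1 (Band from at most $q$ diagonal slices).**
>
> 1. Choose $\ell_0\geq1$ as specified below. Give level $\ell$ the budget $q_\ell=q/\big(8(1+|\ell-\ell_0|)^2\big)$. These budgets total less than $q/2$.
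> 2. Estimate the mean of $\delta_\ell$ by averaging over as many draws as $q_\ell$ allows, or by zero if it allows none.
> 3. For $d=3$, treat the levels $\ell\le\ell_0$ by Lemma 4.1 instead. For $d\ge4$ and $q\ge m^{C_0}$, treat the levels $\ell_0<\ell\le\log_2G$ by Lemma 4.2 instead.
> 4. Sum the estimates to obtain $\tilde\lambda$. Return $\tilde\lambda\pm C(n^{-1/2}+\varepsilon)$, where $\varepsilon$ is the bound on $\mathbb E\|\tilde\lambda-\bar\lambda_n\|_\infty$ proved below.

Coverage follows from Markov's inequality. One draw of $\delta_\ell$ costs $O(\min\{2^{D\ell},G\})$ slices. By (1), step 2 has expected error at most
$$C2^{-\ell}\min\Big\{1,\ \sqrt{\ell\min\{2^{D\ell},G\}/q_\ell}\Big\}.\tag{5}$$

For $d=3$ we recover the landscape from its increments along a random path. We use the Pólya urn flow of [LP10].

**Lemma 4.1.** *Let $d=3$ and $2\le2^{\ell_0}\le\sqrt q$. The mean of $\lambda^{(\ell_0)}$ can be estimated from $q/2$ slices with expected sup-norm error at most $C\ell_0/\sqrt q$.*

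*Proof.* Let $E$ be the set of edges $e=(e^-,e^+)$ of the grid $2^{-\ell_0}\mathbb Z^2\cap[-1,1]^2$, oriented rightwards or upwards. From a vertex $u$ run the following path: after $a$ steps right and $a'$ steps up, move right with probability $(a+1)/(a+a'+2)$. By induction, its position after $j$ steps is uniform on $j+1$ points.

Stop the path at the boundary, and let $\pi_u(e)$ be the probability that it uses $e$. The probabilities of the edges available at step $j+1$ are each at most $1/(j+1)$ and sum to at most $1$. The path has $O(2^{\ell_0})$ steps, so $\sum_e\pi_u(e)^2\le C\ell_0$.

Since $\lambda$ vanishes on the boundary, telescoping gives
$$\lambda(u,t)=\sum_e\pi_u(e)\big(\lambda(e^-,t)-\lambda(e^+,t)\big).$$
Take a draw and a uniform edge $e$. Two slices then give the unbiased estimate $|E|\,\pi_u(e)(\lambda(e^-,t)-\lambda(e^+,t))$ at all grid points $(u,t)$ at once. It is bounded by $C2^{\ell_0}$ and has second moment at most $C\ell_0$. Averaging $\lfloor q/4\rfloor$ copies and applying (1) gives error $C(\ell_0/\sqrt q+2^{\ell_0}\ell_0/q)$. ∎

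For $d\ge4$ we predict unobserved slices by the halving algorithm [Lit88]. Doubling the number of observed slices halves the bound on the probability of a mistake. The product of cost and variance therefore stays bounded.

**Lemma 4.2.** *Let $U$ and $T$ be finite sets. Suppose each draw determines $f:U\to[-1,1]^T$, each value $f(u)$ costs two slices, and the grade list confines $f$ to a known set of at most $2^V$ candidates, with $V\ge1$. Let $R\ge1$ be an integer with $|U|\le2^RV$, and put $\Lambda=\log(3|U||T|)$. If $Q\ge C(2^RV\Lambda)^5$, then $Q$ slices suffice to estimate $\mathbb Ef$ with expected sup-norm error at most $CR^{3/2}\sqrt{V\Lambda/Q}$.*

*Proof.* For $S\subset U$, let $f^S(u)$ be the most frequent value at $u$ among the candidates that agree with $f$ on $S$, with ties broken by a fixed rule. If $f^S(u)\ne f(u)$, adding $u$ to $S$ removes at least half of these candidates.

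Compute $f$ completely on a pilot sample of $N_0=\lfloor Q/(4|U|)\rfloor$ draws. For each $1\le j<R$, build $S_j$ from the empty set. While some $u$ is predicted wrongly on more than a fraction $2^{-j}$ of the pilot sample, add it to $S_j$. The pilot average of $\log_2(\text{number of remaining candidates})$ lies in $[0,V]$ and falls by more than $2^{-j}$ at each addition. Hence $|S_j|\le2^jV$.

Apply Hoeffding's inequality to all pairs $(S,u)$. Outside an event of probability $|U|2^{|U|}\exp(-2N_04^{-R})\le1/Q$, a fresh draw satisfies
$$\mathbb P\big(f^{S_j}(u)\ne f(u)\big)\le2^{1-j}\quad\text{for all }j<R\text{ and }u\in U.$$

Put $f_0=0$, $f_j=f^{S_j}$ for $1\le j<R$, and $f_R=f$. Each coordinate of $f_j-f_{j-1}$ is bounded by $2$ and has second moment at most $C2^{-j}$. One draw of this difference costs at most $3\cdot2^jV$ slices. Average it over $\lfloor Q/(6R2^jV)\rfloor\ge2^j\Lambda$ fresh draws. By (1), the error is at most $C\sqrt{RV\Lambda/Q}$. Sum over $j\le R$. The exceptional event contributes at most $CR/Q$. ∎

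*Proof of the upper bounds in Theorem 3.1.* We may assume that $q$ is large.

For $d=2$ take $\ell_0=1$. The terms (5) sum to $Cq^{-1/2}$.

For $d=3$ take $\ell_0=\lfloor\log_2\min\{\sqrt q,G\}\rfloor$. Lemma 4.1 contributes $C\rho$. The levels above $\ell_0$ contribute $Cq^{-1/2}$, by the first entry of the minimum in (5) if $\sqrt q\le G$, and by the second otherwise.

For (c) take $2^{D\ell_0}\asymp q/\log q$. The terms (5) sum to at most
$$C2^{(D/2-1)\ell_0}\sqrt{\ell_0/q}+C2^{-\ell_0}\le C(\log q/q)^{1/D}.$$

Finally let $d\ge4$ and $q\ge m^{C_0}$. Only simplices with at most $p+2$ vertices affect $M$. A grade list is therefore compatible with at most $(m+1)^{(p+2)m}=2^V$ landscapes, where $V\asymp m\log m$. Take $2^{D\ell_0}\asymp V$.

- By (5), the levels $\ell\le\ell_0$ contribute $CV^{1/2-1/D}\sqrt{\log m/q}$.
- For $\ell_0<\ell\le\log_2G$, apply Lemma 4.2 to $2^\ell\delta_\ell/d$, with $R\le C(\ell-\ell_0)$, $\Lambda\le C\log m$ and $Q=q_\ell$. Its hypothesis holds for large $C_0$. These levels contribute
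$$C\sum_{\ell>\ell_0}2^{-\ell}(\ell-\ell_0)^{5/2}\sqrt{V\log m/q}\le CV^{1/2-1/D}\sqrt{\log m/q}.$$
- By (5), the levels above $\log_2G$ contribute $Cq^{-1/2}$.

Here $Z=m\log m$, so the total is at most $C\rho$. ∎

For fixed $m$ and $q/n\to\infty$, we have shown that $\sqrt n\,\|\tilde\lambda-\bar\lambda_n\|_\infty\to0$ in probability. Thus $\tilde\lambda$ satisfies the functional CLT of [GMW25] with the same Gaussian limit.

## 5 Discussion

Measured in slices, the cost of a band of worst-case width $O(n^{-1/2})$ depends sharply on the number of parameters. With two parameters, the case used in the experiments of [GMW25], a bounded average number of barcodes per filtration suffices. A third parameter costs a factor of order $\log^2\min\{m,n\}$. From four parameters on, a polynomial cost is unavoidable. For $n\ge m^{C_0}$ it is nevertheless far below the worst-case cost of computing one landscape exactly.

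The lower bounds concern procedures that see the filtrations through grade lists and slices. They do not bound the running time of algorithms that inspect boundary matrices or share work between neighbouring lines, and our hard examples are not density–Rips filtrations. The vote in Lemma 4.2 may take exponential time, so its role is to show that the lower bound is optimal. For $d\ge4$, we have not determined $W$ for budgets between $m^{d-1}/\log^{C_0}m$ and $m^{C_0}$.
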